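# Monotonicity of Random Utility Models for Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a *random utility model* to ranked ballots by maximum likelihood defines a voting rule. This paper asks whether an alternative can be harmed, under that rule, when voters move it up. For pairwise comparison data and log-concave noise, it is known that it cannot. For complete rankings we show that no positive, regular noise density makes the social ranking monotone. The winner can still be monotone, and we prove that it is for Plackett–Luce. A monotone winner requires log-concave noise with an exponential right tail and a left tail at least as thin as that of the matching Gumbel law. In particular, every symmetric noise fails. For normal, logistic and Laplace noise, four alternatives suffice.

## 1 Introduction

Statistical models of ranking are used to aggregate the opinions of voters, judges and annotators. When the fitted model decides an outcome, the estimator acts as a voting rule, and it can be held to the standards of one. Among the most basic is *monotonicity*: more support should not turn a winner into a loser. Its failure is a standard objection to runoff elections [8].

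In a *random utility model* (RUM), each alternative has a real parameter. A voter adds independent noise to the parameters and reports the resulting order. Normal noise gives Thurstone's model [17], and Gumbel noise gives the Plackett–Luce model (P-L) [20]. Azari Soufiani, Parkes and Xia [1] proposed ordering the alternatives by the maximum likelihood estimator (MLE) of a general RUM. They showed that log-concave noise makes the log-likelihood concave, determined when its maximizers are bounded, and gave an EM algorithm for exponential families. They did not ask whether the resulting voting rule is monotone.

For pairwise data the answer is favorable. Noothigattu, Peters and Procaccia [13] proved a strong form of monotonicity for a large class of log-concave RUMs, including Thurstone's. Related guarantees hold for generalized Bradley–Terry models [6, 3] and for the Bradley–Terry rule behind direct preference optimization [11]. For ranked ballots, voting axioms have been studied for Bayesian estimators [2, 19]. We are not aware of an earlier monotonicity result for the MLE of a RUM on complete rankings, even for P-L.

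The pairwise arguments rely on the fact that a comparison of $a$ with $b$ involves only two parameters. Exchanging $a$ and $b$ inside a ranking changes the evidence about the other alternatives as well, and a rival of $a$ may gain more than $a$ does.

### 1.1 Our Contributions

We consider identically distributed noise, so that the rule treats the alternatives alike. Theorem 1 shows that the P-L winner is monotone for any number of alternatives, as is the winner for an infinite-dimensional class of related models. Theorem 2 gives explicit four-alternative elections in which the winner under normal noise loses because one voter raises it by one place. Theorem 3 shows that P-L is not monotone below first place, again with four alternatives.

Our main result is Theorem 4, a necessary condition for a monotone winner. It has two consequences.

- No noise density gives a monotone social ranking. Thus the guarantee of [13] extends to complete rankings for none of these models.
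- Consider the location families that are also one-parameter exponential families, to which both the theory and the algorithm of [1] apply. Among them, the winner is monotone exactly for the gamma ranking models of shape at most one. P-L is the boundary case.

We do not obtain a condition that is both necessary and sufficient for general noise.

## 2 RUMs and Monotone Voting Rules

There are $m$ alternatives, with utilities $X_j=\theta_j+\zeta_j$ and i.i.d. noise $\zeta_j$. Throughout, the noise density $f$ is positive on $\mathbb R$ and *regular*, meaning absolutely continuous with $f'\in L^1$. This includes every positive log-concave density, and also the Cauchy density. Write $F$ for the distribution function, $\bar F=1-F$ and $\psi=-f'/f$.

Rankings are listed from best to worst. A *profile* $D$ gives the number $D(\pi)$ of voters who report $\pi$, and its log-likelihood is $l(\theta;D)=\sum_\pi D(\pi)\log\Pr(\pi\mid\theta)$. Parameters that differ by a common translation are identified. The gradient $g(\pi)=\nabla\log\Pr(\pi\mid\theta)$ satisfies
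$$g_j(\pi)=E[\psi(\zeta_j)\mid\pi],\qquad \sum_j g_j(\pi)=0.$$
The ranking probabilities are $C^2$. Indeed, mixed second derivatives fall on different factors $f$, and pure ones are determined by translation invariance.

**Condition 1** (Ford [9]). *Draw an edge $j\to k$ whenever some ballot ranks $j$ above $k$. The resulting graph is strongly connected.*

Under this condition the superlevel sets of $l$ are compact, so an MLE exists [1, proof of Theorem 2]. We consider only such profiles. A *winner* is an alternative with the largest parameter in some MLE. To *raise* $a$ is to move it up on some ballots without changing the order of the other alternatives.

The rule is *winner-monotone* if, for every $m$, a winner remains a winner when it is raised. It is *rank-monotone* if raising $a$ preserves the property that $\theta_a\ge\theta_c$ in some MLE, for every $c$. A *reversal* is a pair $D,D'$, with $D'$ obtained by raising $a$, such that $a$ is the only winner of $D$ and another alternative $c$ is the only winner of $D'$. It violates both properties.

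We may use real weights in counterexamples, because strict inequalities among the MLE parameters survive rational approximation of the weights. We may also split any raising into adjacent swaps by single voters. The intermediate profiles satisfy Condition 1, since they keep the simple paths out of $a$ from $D$ and the simple paths into $a$ from $D'$.

**Example 1** (Gamma ranking models [16]). Let $\zeta=-\log G$, where $G$ is gamma distributed with shape $r$. The alternatives are ranked by increasing $T_j=e^{-X_j}=G_j/\lambda_j$, where $\lambda_j=e^{\theta_j}$. Shape $r=1$ gives P-L, in which each position is filled with probability proportional to $\lambda$ among the remaining alternatives.

We use three standard tools.

- **Log-concavity** [14]. Marginals of log-concave functions are log-concave.
- **The FKG inequality** [12]. Suppose a density satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$. Multiplying it by a nondecreasing function and renormalizing gives a stochastically larger law. This applies to every density of the form $1\{x_1>\dots>x_m\}\prod_i u_i(x_i)$.
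- **Concave limits** [15]. Pointwise convergence of finite concave functions to a finite limit is locally uniform. If the functions and their limit are differentiable, the gradients converge locally uniformly. If the maximizers of the limit form a nonempty compact set, maximizers approach that set.

**Lemma 1.** *If $f$ is log-concave, then $l$ is strictly concave modulo translation, and $g_j(\pi)$ is nondecreasing in $\theta_k$ for $k\ne j$.*

**Proof:** We have $\Pr(\pi\mid\theta)=\int_{K-\theta}\prod_j f(z_j)\,dz$, where $K$ is the cone of $\pi$. Concavity follows from the Prékopa–Leindler inequality, as in [1]. In the equality case the two integrands agree up to a translation $y$ and a constant factor [5]. Then each ratio $f(z)/f(z-y_j)$ is constant, which forces $y=0$. So the two parameters are identified.

Increasing $\theta_k$ multiplies the conditional density of $X$ by a nondecreasing function of $x_k$. Since $\psi$ is nondecreasing, FKG gives the second claim. ∎

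For log-concave noise, $L=-\nabla^2l$ is therefore a graph Laplacian. We call $-L_{jk}\ge0$ the *conductance* between $j$ and $k$.

## 3 Monotone Winners and Log-Convexity

In this section we give a condition under which raising a winner helps no rival.

**Condition 2.** *For some $\kappa>0$, the variable $e^{-\kappa\zeta}$ has a log-convex $C^2$ density $p$, and $\rho(t)=-tp'(t)/p(t)$ is convex and nondecreasing.*

Gamma models have $\rho(t)=t+1-r$, so they satisfy Condition 2 when $r\le1$.

**Theorem 1.** *Under Condition 2, raising a winner $a$ does not decrease the estimated difference $\theta_a-\theta_c$ for any $c$. In particular, P-L is winner-monotone.*

**Proof:** Rescale so that $\kappa=1$. Then $\psi(x)=1-\rho(e^{-x})$, so $f$ is log-concave. It suffices to treat one adjacent swap. Let $\pi$ have $b$ in position $k$ and $a$ in position $k+1$, and let $\pi'$ exchange them. We first show that
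$$g_c(\pi')\le g_c(\pi)\quad\text{for all }c\ne a,\text{ whenever }\theta_b\le\theta_a.\tag{1}$$

Let $t_1<\dots<t_m$ be the ordered values of $e^{-X_j}$, and write $t_i=y_1+\dots+y_i$. Given $\pi$, the density of $y\in(0,\infty)^m$ is proportional to $\prod_i p(\lambda_{\pi(i)}t_i)$. A convex function of a sum is supermodular, so FKG applies in these coordinates.

Passing to $\pi'$ multiplies the density by $\exp(\phi(t_k+y_{k+1})-\phi(t_k))$, where
$$\phi(t)=\log\frac{p(\lambda_bt)}{p(\lambda_at)},\qquad \phi'(t)=\int_{\lambda_b}^{\lambda_a}\rho'(\lambda t)\,d\lambda .$$
The function $\phi$ is convex and nondecreasing, so the multiplier is nondecreasing in $y$. Every $t_i$ is therefore stochastically larger under $\pi'$. No $c\ne a$ moves to an earlier position, and $g_c=1-E\rho(\lambda_ce^{-X_c})$. This proves (1).

We finish with a lattice comparison in the manner of Topkis [18]. Normalize the parameter of $a$ to zero, and let $H$ be the half-space on which the parameter of $b$ is nonpositive. The old MLE $\theta$ lies in $H$. Let $\theta'$ maximize the new log-likelihood $l'$ on $H$. By Lemma 1, $l$ is supermodular, so
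$$l(\theta\wedge\theta')-l(\theta')\ge l(\theta)-l(\theta\vee\theta')\ge0.$$
By (1), $l'-l$ is nonincreasing on $H$. Hence $l'(\theta\wedge\theta')\ge l'(\theta')$, and uniqueness gives $\theta'\le\theta$.

If $\theta'_b<0$, then $\theta'$ is the new MLE. If $\theta'_b=0$, then $\theta_b=0$ and $\partial_bl'(\theta')\le\partial_bl(\theta')\le\partial_bl(\theta)=0$. Optimality on $H$ gives the opposite inequality, so the gradient vanishes and $\theta'$ is again the new MLE. ∎

## 4 Counterexamples with Four Alternatives

### 4.1 The Normal Model

**Theorem 2.** *Let the noise be standard normal, let $k=\lfloor\frac14\sqrt{\log n}\rfloor$, and consider the following profile.*

| Voters | $2n+k$ | $n-k$ | $n$ | $1$ |
|---|---|---|---|---|
| Ballot | $c\,a\,b\,d$ | $a\,c\,b\,d$ | $a\,c\,d\,b$ | $d\,c\,b\,a$ |

*For all sufficiently large $n$, the only winner is $a$. If the last voter reports $d\,c\,a\,b$ instead, the only winner is $c$.*

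The swap helps $a$ and $c$ almost equally on the last ballot. It also weakens $b$, and so devalues the many ballots that place $a$ directly above $b$.

**Proof:** We treat the two profiles together. We first locate both the MLE and the maximizer $\theta^*$ under the constraint $\theta_a=\theta_c$.

Put $p=\Pr(X_a>X_c)$ and $r=\Pr(X_b>X_d)$. Independence gives
$$l_0:=2\log\Pr(cabd)+\log\Pr(acbd)+\log\Pr(acdb)\le\log\big[p^2(1-p)^2r^3(1-r)\big].$$
The right side is largest at $p=\frac12$, $r=\frac34$. The left side approaches that maximum when these values are kept and $\theta_a-\theta_b\to\infty$. Also $l/n\to l_0$ pointwise and $l/n\le(1-k/n)l_0$.

At either maximizer, therefore, $l_0$ tends to its supremum. This forces $p\to\frac12$, $r\to\frac34$ and $\theta_a-\theta_b\to\infty$. So the winner is $a$ or $c$, and $\theta_b-\theta_d$ has a finite positive limit.

The gradient at $\theta^*$ is a multiple of $e_a-e_c$. By concavity, $a$ wins if $Z=(\partial_a-\partial_c)l(\theta^*)$ is positive, and $c$ wins if it is negative. Normalize $\theta_a^*=\theta_c^*=0$ and write $\theta_b^*=-R$.

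*The last ballot.* Let $x^*$ be the projection of $\theta^*$ on the cone of the ballot. The conditional density of $X$ is $e^{-|x-x^*|^2/2}$ times a function that is nonincreasing along rays from $x^*$. Hence $E|X-x^*|^2\le4$ and $g=x^*-\theta^*+O(1)$.

In ballot order, the projection of $(-R,0,-R,0)$ has all coordinates equal to $-R/2$. The projection of $(-R,0,0,-R)$ is $(-R/3,-R/3,-R/3,-R)$. Since projection is Lipschitz, both $g_a$ and $g_c$ equal $-sR+O(1)$, with $s=\frac12$ before the swap and $s=\frac13$ after it.

*The other ballots.* These have the form $(i,j,\sigma)$, where $\{i,j\}=\{a,c\}$ and $\sigma\in\{bd,db\}$. Put $q_\sigma(x)=f(x-\theta^*_{\sigma(1)})F(x-\theta^*_{\sigma(2)})$ and $Q_\sigma(x)=\int_{-\infty}^xq_\sigma$. The probability $P$ of the ballot satisfies
$$P=\int f\bar FQ_\sigma,\qquad \partial_iP=\int f^2Q_\sigma,\qquad(\partial_i+\partial_j)P=\int f\bar Fq_\sigma .$$

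Let $f_2$ be the $N(0,2)$ density. Replacing $Q_\sigma$ by $Q_\sigma(\infty)$ changes the first two integrals by at most $\Pr(X_j<\max(X_b,X_d))=o(f_2(R))$. For the third, note that $f(x)f(x+R)$ is $f_2(R)$ times the $N(-R/2,1/2)$ density. With $S_\sigma=g_i+g_j$, we obtain
$$S_{bd}\sim\tfrac83f_2(R),\qquad S_{db}=o(f_2(R)),\qquad g_i-g_j=\tfrac2{\sqrt\pi}-S_\sigma+o(f_2(R)).$$

The equation $(\partial_a+\partial_c)l(\theta^*)=0$ now gives $3nS_{bd}\sim2sR$, and hence $R\sim2\sqrt{\log n}$. Summing over the ballots,
$$Z=(1+o(1))\,nS_{bd}-2k\Big(\tfrac2{\sqrt\pi}+o(1)\Big)+O(1)=\Big(\frac{4s}3-\frac1{\sqrt\pi}+o(1)\Big)\sqrt{\log n}.$$
The theorem follows because $\frac49<\frac1{\sqrt\pi}<\frac23$. ∎

### 4.2 A Local Test

Most of the remaining counterexamples come from differentiating the MLE with respect to the ballot weights. The same device is used for pairwise data in [3].

**Lemma 2.** *Let $\theta_a=\theta_c$, and let $\pi'$ be obtained from $\pi$ by raising $a$. Evaluate $\delta=g(\pi')-g(\pi)$ at $\theta$. Suppose that one of the following holds.*

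1. *The vector $\theta$ is an MLE of some profile, the form $v^\top Lv$ of that profile has a unique minimizer subject to $v_a=1$ and $v_c=0$, and this minimizer satisfies $v\cdot\delta<0$.*
2. *$\delta_a<\delta_c$.*

*Then the rule is not rank-monotone. If also $\theta_a=\max_j\theta_j$, there is a reversal.*

**Proof:** Let $D_\theta$ be the profile with weights $\Pr(\cdot\mid\theta)$. Each $\Pr(X_j>X_k)$ has positive derivative in $\theta_j-\theta_k$. It follows that $\theta$ is the unique MLE of $D_\theta$, by Gibbs' inequality, and that the vectors $g(\sigma)$ span $\mathbf 1^\perp$. So the matrix $L=\sum_\sigma\Pr(\sigma\mid\theta)g(\sigma)g(\sigma)^\top$ of $D_\theta$ is positive definite on $\mathbf 1^\perp$.

For $D_\theta$, symmetry gives $v_j=\frac12$ for $j\ne a,c$, and then $v\cdot\delta=(\delta_a-\delta_c)/2$. Thus case 2 reduces to case 1.

In case 1, add a small multiple of $D_\theta$. Now all weights are positive, the MLE is unique, $L$ is positive definite on $\mathbf 1^\perp$, and still $v\cdot\delta<0$. By compactness and the implicit function theorem, nearby profiles have unique MLEs, with derivative $L^{-1}g(\sigma)$ in the weight of $\sigma$. These derivatives span $\mathbf 1^\perp$. If $\theta_a$ is maximal, a further small change therefore puts $\theta_a=\theta_c$ strictly above all other parameters.

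The vector $Lv$ is a positive multiple of $e_a-e_c$. Moving weight $\varepsilon$ from $\pi$ to $\pi'$ thus changes $\theta_a-\theta_c$ by $C\varepsilon\,v\cdot\delta+o(\varepsilon)$, with $C>0$. Compare the profiles at $-\varepsilon$ and $\varepsilon$. ∎

### 4.3 The Plackett–Luce Ranking

**Theorem 3.** *P-L is not rank-monotone, even with four alternatives.*

**Proof:** Let $\lambda_a=\lambda_c=\lambda_d=1$ and $\lambda_b=B$. Give weight $5u$ to each of $bcad$ and $bcda$, and weight $4u$ to each of $badc$ and $bdac$. Give weight $1$ to each of the six ballots with $b$ second. Choose $u$ so that the total weight is
$$18u+6=\frac{2B(B+3)}{B+2}.$$
This is the equation $\partial_bl=0$.

In a ranking of three equal alternatives, the positions have gradients $\frac23,\frac16,-\frac56$. These contributions cancel for each of $a,c,d$ over the first four ballots. The remaining terms are symmetric in $a,c,d$, and the gradient sums to zero. So $\lambda$ gives the MLE.

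Each stage of a ballot at which $j$ and $k$ both remain adds $\lambda_j\lambda_k/\Lambda^2$ to their conductance, where $\Lambda$ is the sum of the remaining $\lambda$'s. As $B\to\infty$, the conductances from $d$ to $a$, $c$ and $b$ are $\frac92u+O(1)$, $3u+O(1)$ and $O(1)$. The three conductances at $b$ are equal. Hence $v_d\to\frac35$ and $v_b=(1+v_d)/3\to\frac8{15}$.

For $\pi=dbac$ and $\pi'=dabc$, the likelihood ratio is $(\lambda_a+\lambda_c)/(\lambda_b+\lambda_c)$. So $v\cdot\delta=\frac12-v_b\frac B{B+1}\to-\frac1{30}$, and Lemma 2 applies. ∎

## 5 Monotonicity and Gumbel Tails

For log-concave $f$, define the tail rates $\alpha=\psi(+\infty)$ and $\beta=-\psi(-\infty)$, both in $(0,\infty]$. The hazard rate $f/\bar F$ increases to $\alpha$ as $x\to\infty$, and $f/F$ increases to $\beta$ as $x\to-\infty$.

**Theorem 4.** *The rule has a reversal unless $f$ is log-concave, $\alpha<\infty$, and*
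$$E\exp\big(\eta e^{-\alpha\zeta}\big)<\infty\quad\text{for some }\eta>0.\tag{2}$$

Requirement (2) says that $F(x)\le\exp(-Ce^{-\alpha x})$ for some $C>0$ and all sufficiently negative $x$. The right side is a Gumbel distribution function with the same right-tail rate as $f$. By Theorem 1, the exponent $\alpha$ cannot be increased.

**Corollary 1.** *No symmetric noise is winner-monotone, and no noise at all is rank-monotone.*

**Proof:** Requirement (2) implies $\beta=\infty$, and reflection exchanges $\alpha$ and $\beta$. So at least one of $f(x)$ and $f(-x)$ has a reversal. Suppose $D,D'$ is a reversal for $f(-x)$. Turning every ballot upside down and using $f$ negates the MLEs. Then $a$ is strictly above $c$ in the inverted $D'$, and strictly below $c$ in the inverted $D$, which is obtained from it by raising $a$. ∎

Up to translation, a location family that is a one-parameter exponential family has either normal noise or noise $t\log G$, with $G$ gamma distributed and $t\ne0$ [7].

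**Corollary 2.** *Among these families, the rule is winner-monotone exactly when $t<0$ and $G$ has shape $r\le1$.*

**Proof:** Normal noise and the case $t>0$ have $\alpha=\infty$. For $t<0$ we have $e^{-\alpha\zeta}=G^r$, which violates (2) when $r>1$. Theorem 1 covers $r\le1$. ∎

Theorem 4 follows from the next four lemmas. In Lemmas 4–6, $f$ is log-concave.

### 5.1 Noise That Is Not Log-Concave

**Lemma 3.** *If $f$ is not log-concave, there is a reversal.*

**Proof:** At $\theta=0$, the alternative in position $k$ has gradient $s_k=E\psi(\zeta_{(k)})$, where $\zeta_{(k)}$ is the $k$th largest of $m$ noise variables. If $s_k<s_{k+1}$ for some $m$ and $k$, put $c$ and $a$ in these positions and exchange them. Then $\delta_a<0<\delta_c$, and Lemma 2 applies.

Otherwise, for every $m$, the step function with values $s_m,\dots,s_1$ on $m$ equal subintervals of $(0,1)$ is nondecreasing. These functions converge in $L^1$ to $\psi\circ F^{-1}$, as in the theory of rank scores [10]. Indeed, the map from a function to its step function of scores is an $L^1$ contraction, and convergence is clear for continuous functions on $[0,1]$. So $\psi$ agrees almost everywhere with a nondecreasing function, and $f$ is log-concave. ∎

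### 5.2 Two Exponential Tails

**Lemma 4.** *If $\alpha,\beta<\infty$, there is a reversal. If moreover $\alpha=\beta$, as for logistic and Laplace noise, four alternatives suffice.*

**Proof:** As $R\to\infty$, the ratio $\bar F(x+R)/\bar F(R)$ tends to $e^{-\alpha x}$, and it is at most $\max(1,e^{-\alpha x})$. For $x\le0$ and any $\beta'\in(0,\beta)$, we have $f(0)e^{\beta x}\le f(x)\le Ce^{\beta'x}$.

Let $k=\lceil\beta/\alpha\rceil$ and $i=\lfloor k\alpha/\beta\rfloor-1$, so that $\beta\le k\alpha-i\beta<2\beta$. Give parameter $0$ to $a$, $c$ and a list $I$ of $i$ further alternatives. Let $A$ and $B$ be lists of $k$ alternatives each, with parameters $-R$ and $-R'$. Take
$$\pi=(A,I,c,B,a),\qquad\pi'=(A,I,c,a,B).$$
The probability that $A,I$ are in order and above $x$ is proportional to
$$U_R(x)=\int_{z_1>\dots>z_i>x}\Big(\frac{\bar F(z_1+R)}{\bar F(R)}\Big)^k\prod_jf(z_j)\,dz,$$
where for $i=0$ we omit the integral and put $z_1=x$.

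First let $R'\to\infty$. Conditional on the order $(B,a)$ alone, $X_a$ has density proportional to $f(y)(\bar F(y+R')/\bar F(R'))^k$. The integral of this function diverges by Fatou's lemma, since $k\alpha\ge\beta$, but it stays bounded on every right half-line. Thus $X_a\to-\infty$ in probability. Given $X_a\le x-t$, some member of $B$ exceeds $x$ with probability at most $ke^{-\alpha t}+o(1)$. So all of $B$ tends to $-\infty$ as well.

Consequently, the limiting density of $X_c$ under $\pi$ is proportional to $U_Rf$. The limiting density of $(X_c,X_a)$ under $\pi'$ is proportional to $U_R(x)f(x)f(y)1\{x>y\}$.

Now let $R\to\infty$, so that $U_R$ converges to a positive function $U$. There are positive constants with
$$U(x)\ge C_1e^{-(k\alpha-i\beta)x}\quad(x\le-1),\qquad U_R(x)\le C_2\max\big(1,e^{-(k\alpha-i\beta')x}\big).$$
For the first bound, restrict the integral to $[x,x+1]^i$. For the second, use $\max(1,e^{-k\alpha z_1})\le\prod_j\max(1,e^{-k\alpha z_j/i})$ when $i>0$.

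The first bound gives $\int Uf=\infty$, so $X_c\to-\infty$ under $\pi$ and $g_c(\pi)\to-\beta$. Since $g_a\ge-\beta$, we get $\liminf\,(g_a-g_c)(\pi)\ge0$.

Choose $\beta'$ with $k\alpha-i\beta'<2\beta'$. The second bound then gives dominated convergence under $\pi'$ to a positive density on $\{x>y\}$. Since $\psi$ is bounded, nondecreasing and nonconstant, $(g_a-g_c)(\pi')$ has a negative limit. Hence $\delta_a<\delta_c$ for suitable $R$ and $R'$. If $\alpha=\beta$, then $k=1$ and $i=0$. ∎

### 5.3 A Light Right Tail

The last two constructions use groups of interchangeable alternatives. The weight of a ballot is always spread evenly over all relabelings within each group, so the members of a group share one parameter at the MLE. One group, $W$, has $M$ members with parameter $w-x_M$, where $\bar F(x_M)=1/M$. We let $M\to\infty$.

**Lemma 5.** *If $\alpha=\infty$, there is a reversal.*

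**Proof:** Let $S$ and $Q$ be lists that partition the alternatives outside $W$, and write $[S\mid Q]$ for the ballot $(S,W_1,Q,W_2,\dots,W_M)$. We claim that, after division by a constant depending on $M$ and $q=|Q|$,
$$\Pr[S\mid Q]\longrightarrow\Pr(S\text{ is in order and above }w)\prod_{j\in Q}f(w-\theta_j).\tag{3}$$

Let $w+Y_1>w+Y_2$ be the two largest utilities in $W$. The hazard rate diverges, so $(Y_1,Y_2)\to0$ in probability. The left side of (3) is proportional to $E[(Y_1-Y_2)^q\phi(Y_1,Y_2)]$, where $\phi$ is bounded, does not depend on $M$, and tends to the right side of (3) at the origin.

The gap $Y_1-Y_2$ has a log-concave density. Its moment of order $2q$ is therefore at most $C_q$ times the square of its moment of order $q$ [4]. By Cauchy–Schwarz, weighting by $(Y_1-Y_2)^q$ preserves the convergence in probability. This proves (3).

*The profiles.* Use $a$, $c$, $W$ and a group $P$ of size $N$, with the following weights.

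| Ballot | $[c\,a\mid P]$ | $[a\,c\mid P]$ | $[c\mid a\,P]$ | $[a\,P\mid c]$ |
|---|---|---|---|---|
| Weight | $n_1$ | $2$ | $n_3$ | $\varepsilon$ |

Let $(n_1,n_3)=(1,3)$ in $D$ and $(3,1)$ in $D'$. Then $D'$ is obtained by raising $a$. Normalize $w=0$, and let $u,z,s$ be the parameters of $a,c,P$. Up to constants, the log-likelihood converges to the concave function
$$\Lambda=\Lambda_0(u,z)+n_3\log f(-u)+6N\log f(-s)+\varepsilon\big[\log f(-z)+N\log\bar F(-s)+\log H(u,s)\big].$$
Here
$$\Lambda_0=n_1\log\Pr(X_c>X_a>0)+2\log\Pr(X_a>X_c>0)+n_3\log\Pr(X_c>0),$$
and $H$ is the probability that $a$ beats all of $P$, given that all of $P$ has positive utility.

Put $h=\partial_u\log H$, the mean of $\psi(\zeta_a)$ given both events. By FKG, $h$ is nondecreasing in $s$ and in the threshold $w$, while $H$ is nonincreasing in both. Translation invariance then shows that $h(u,s)$ is nonincreasing in the directions $(1,0)$ and $(1,1)$, and that $-h\le\partial_s\log H\le0$. For fixed $(u,s)$, we have $h\to\infty$ as $N\to\infty$, because $\alpha=\infty$.

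*The constants.* Let $\Gamma$ be the distribution function of $\zeta_c-\zeta_a$, and choose $K$ with $\Gamma(K)>\frac23$. Choose $s_1<s_2$ so that $\psi$ is positive near $-s_1$ and negative near $-s_2$.

With $t=u-z\in[-K,K]$ and $u\to\infty$, the function $\Lambda_0$ converges to $n_1\log(1-\Gamma(t))+2\log\Gamma(t)$, and its gradient converges uniformly. The derivative of the limit vanishes only at $\Gamma(t)=\frac23$ for $D$, and only at $\Gamma(t)=\frac25$ for $D'$.

Fix a large $R>s_2$, with $\psi<0$ on $(-\infty,K+1-R]$. Set
$$A=3|\psi(-R-1)|+1,\qquad\varepsilon=A/h(R,s_1).$$
Then $\varepsilon\to0$ as $N\to\infty$.

*The maximizers.* The function $\Lambda$ attains its maximum on the region $u\ge R$, $|u-z|\le K$, $s_1\le s\le s_2$, because $\log f(-u)\to-\infty$. Consider any such maximizer. At a kink of $\log f$, read $\psi$ as the value supplied by the first-order conditions. Moving $u$ and $z$ together gives
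$$(\partial_u+\partial_z)\Lambda_0+\varepsilon h(u,s)\le n_3|\psi(-u)|+\varepsilon|\psi(-z)|,\tag{4}$$
with equality if $u>R$. The first term lies in $[0,1]$ when $R$ is large. At $u=R$ we would have $\varepsilon h\ge A$, which contradicts (4) for large $N$. So $u>R$ and equality holds.

If $u\ge R+s_2-s_1$, the monotonicity of $h$ gives $\varepsilon h\le A$, and hence $|\psi(-u)|\le A+1$. Otherwise $u$ is bounded. In both cases $|\psi(-u)|$ is bounded independently of $N$. So is $|\psi(-z)|$: this is automatic if $\beta<\infty$, and if $\beta=\infty$ then $u$ and $z$ are bounded. Thus $\varepsilon\psi(-z)\to0$ and $\varepsilon h=O(1)$.

It follows that $\partial_s\Lambda/N=6\psi(-s)+o(1)$, so $s_1<s<s_2$. It also follows that $\partial_z\Lambda=\partial_z\Lambda_0+o(1)$. For large $R$, and then large $N$, this gives $0<t<K$ for $D$ and $-K<t<0$ for $D'$.

All maximizers on the region are interior, so by concavity they are exactly the global maximizers of $\Lambda$. They form a compact set. For large $M$, the only winner is therefore $a$ in $D$ and $c$ in $D'$. ∎

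### 5.4 A Left Tail Heavier than Gumbel

**Lemma 6.** *If $\alpha<\infty$, $\beta=\infty$ and (2) fails, there is a reversal.*

We construct a profile in which $c$ has almost no conductance. Lemma 2 then reduces the problem to finding a way of raising $a$ that increases $g_c$.

**Proof:** Rescale so that $\alpha=1$, and put $T=e^{-\zeta}$ and $T_i=e^{-X_i}$. All positive moments of $T$ are finite, but $Ee^{\eta T}=\infty$ for every $\eta>0$. We use two elementary facts.

**(a)** Let $Y>0$ have all positive moments finite, and let $E_k$ denote expectation after weighting by $Y^k$. If $Ee^{\eta Y}=\infty$ for every $\eta>\mu$, then $\liminf_k kE_k[1/Y]\le\mu$. This is the ratio test for $\sum_k\eta^kEY^k/k!$. Also, for $t\ge0$,
$$1\ge E_k(1-t/Y)_+^k\ge1-tkE_k[1/Y].$$

**(b)** Let $p_k$ be log-concave functions whose integrals over $[x,x+1]$ tend to zero, while their integrals over $[x+1,\infty)$ stay bounded away from zero. Then $\sup_{(-\infty,x]}p_k\to0$. Otherwise, along a subsequence, $p_k$ would fall from a fixed level to $o(1)$ by some point of $[x,x+1]$, and log-concavity would force the mass beyond that point to vanish. This argument applies when the supremum is taken over a bounded interval. For probability densities whose mass on $(-\infty,x+1]$ tends to zero, it applies to the whole half-line, by using the unit interval to the right of the offending point. We use only these two cases.

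Apply (a) with $Y=T_a$, $\theta_a=0$ and $\mu=0$. Along a sequence of integers $j$, the ratio $E(T_a-T_c)_+^j/ET_a^j$ tends to $1$ for every $\theta_c$. It is log-concave in $\theta_c$, so its logarithmic derivative tends to zero. We can therefore fix $j$ such that, at $\theta_a=\theta_c=0$,
$$d:=\partial_c\log\Pr(T_c<T_a)-\partial_c\log E(T_a-T_c)_+^j>0.\tag{5}$$

*Step 1: the limit $M\to\infty$.* The values $T_i$, $i\in W$, converge to a Poisson process of rate $\mu=e^w$. In a ballot, $\langle k\rangle$ will stand for $k$ consecutive members of $W$. Unlisted members go at the bottom.

For such a ballot, $M!$ times its probability converges to the corresponding probability in the Poisson model, locally uniformly with two derivatives. To see this, condition on the utilities outside $W$. Let $x$ be the lowest of them, put $y=M\bar F(x-w+x_M)$, and let $K$ be the number of listed members of $W$. Since $f\le\bar F$, the conditional probability of the prescribed counts and its $w$-derivative are at most
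$$(K+1+y)\,y^K(1-y/M)^{M-K-1}$$
in absolute value. They are thus uniformly bounded, and they converge pointwise. Dominated convergence handles first and mixed second derivatives, and translation invariance handles the pure ones. We may therefore compute in the Poisson model.

*Step 2: the profile.* Let $k\to\infty$. Let $z_k$ be a mode of $f(x)e^{-kx}$, and put
$$t_k=e^{-z_k},\qquad r_k=\sqrt{\min(k,t_k)},\qquad\mu_k=r_k/t_k,\qquad N=\lceil1/\Pr(\mu_kT>1)\rceil .$$
Then $t_k,r_k,N\to\infty$, while $\mu_k\to0$ and $r_k=o(k)$. Recenter $w$ so that $\mu=\mu_ke^w$.

Let $P^+=P\cup\{a\}$ be a group of $N$ alternatives with parameter $s$. Let $Y$ be its largest utility and $T_*$ its largest value of $T_i$. Since $\beta=\infty$, we have $\mu T_*\to e^{w-s}$ in probability. Consider the ballots $A=(c,P^+)$ and $B=(P^+,\langle k\rangle,c)$. We claim that, up to additive constants,
$$\log\Pr(A)\to\theta_c-s-e^{w-s},\qquad\tfrac1k\log\Pr(B)\to w-\theta_c.\tag{6}$$

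First, $\Pr(A)\propto E[\bar F(Y-\theta_c)e^{-\mu T_*}]$. Weighting by $\bar F(Y-s)$ turns the utilities of $P^+$ into the lowest $N$ of $N+1$ independent draws. Under that law $Y\to\infty$ and still $\mu T_*\to e^{w-s}$. The ratio $\bar F(Y-\theta_c)/\bar F(Y-s)$ is bounded and tends to $e^{\theta_c-s}$. This proves the first limit.

Next,
$$\Pr(B)\propto\mu^kE\big[(T_c-T_*)_+^ke^{-\mu T_c}\big]\propto e^{k(w-\theta_c)}\int f(x)e^{-kx}\chi(x)\,dx,$$
where $\chi(x)=e^{-\mu t}E(1-T_*/t)_+^k$ and $t=e^{-x-\theta_c}$. We have $\int\chi\le1+E|\log\mu T_*|=O(1)$, because $\log\mu T_*$ has a log-concave density and converges in probability. On $[z_k,z_k+1/k]$, the function $f(x)e^{-kx}$ is at least $e^{-2}$ times its maximum, and
$$\chi\ge\tfrac12(1-C/r_k)^ke^{-Cr_k}=e^{-o(k)}.$$
The integral is thus $f(z_k)e^{-kz_k}e^{o(k)}$, which proves the second limit.

Give $A$ weight $1$ and $B$ weight $\gamma/k$. This profile satisfies Condition 1. By (6), at $\theta_c=s=0$ its derivatives in $\theta_c$ and $w$ are close to $1-\gamma$ and $\gamma-e^w$. Solve the first equation for $\gamma$ and apply the intermediate value theorem to the second.

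For every large $k$, and then every large $M$, this gives $\gamma\in[\frac12,2]$ and $w\in[-1,1]$ at which both derivatives vanish. By symmetry and translation invariance, this point is the MLE, and $\theta_a=\theta_c$ is maximal there. For each $k$, pass to a subsequence of $M$ along which $(\gamma,w)$ converges, and use the limit below. Passing to a subsequence of $k$, we may assume that these limits converge too.

*Step 3: $L_{cc}\to0$.* Let $h=f/\bar F$. Differentiating twice and dropping a variance term shows that $A$ contributes at most $E[h'(Y)\mid A]$. Choose $x_0$ with $\psi(x_0)$ close to $1$. To the right of $x_0$, we have $h'=h(h-\psi)\le1-\psi(x_0)$. To the left, $\int h'\le1$, and the conditional density of $Y$ tends uniformly to zero by (b). So this contribution tends to zero.

For $B$, put $\xi=T_*/(T_c-T_*)$. Differentiating the logarithm of $(T_c-T_*)^ke^{-\mu T_c}$ twice bounds the contribution by
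$$\gamma\,E\big[\mu T_c/k+\xi+\xi^2\mid B\big].$$
The $w$- and $s$-derivatives of (6) give $E[\mu T_c/k\mid B]\to0$ and $E[\xi\mid B]\to0$.

In particular, $y=\log(T_c/T_*)$ tends to infinity in probability. Its density is $(1-e^{-y})^2p_k(y)$ with $p_k$ log-concave, and $\xi=1/(e^y-1)$. Hence $E[\xi^2\mid B]\le\sup_{(0,1]}p_k+E[\xi\mid B]$, which tends to zero by (b).

*Step 4: the other alternatives stay connected.* The contribution of $A$ to $-\partial_w^2l$ is $E[\mu T_*\mid A]-\operatorname{Var}(\mu T_*\mid A)=e^w+o(1)$. By Step 3 and symmetry within $P^+$, the total conductance between $W$ and $P$ is bounded away from zero.

The union of the ballots $A$ over all orders of $P^+$ has log-concave probability, and these orders are equally likely at our point. Differentiating twice gives $L_{aa}\ge\operatorname{Var}(g_a)$, where the variance is over the orders. The mean of $g_a$ is $O(1/N)$ by (6).

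Fix $\epsilon>0$ with $\psi(F^{-1}(2\epsilon))<-2$. The law given $A$ has bounded density with respect to the law of the lowest $N$ of $N+1$ independent draws. Since $\psi\le1$, it follows that for large $k$ we have $g_a\le-1$ whenever $a$ occupies one of the lowest $\epsilon N$ positions of $P^+$. Hence $L_{aa}\ge\epsilon/2$.

So $a$, $P$ and $W$ are joined by conductances bounded away from zero. The minimizer $v$ in Lemma 2 is unique, and it is constant on $P$ and on $W$. Comparison with $\mathbf 1-e_c$ gives $v^\top Lv\le L_{cc}\to0$. Therefore $v_P,v_W\to1$.

*Step 5: raising $a$.* Let $T_-$ and $T_+$ be the smallest and largest values of $T_i$ on $P$. Weight the law of $P$ by $e^{-\mu T_+}$. Then $Ee^{\eta T_-}=\infty$ for every $\eta>\mu$, because
$$\sup_n\,e^{\eta n-\mu(n+1)}\Pr(n<T\le n+1)^{N-1}=\infty .$$
Apply (a) with $Y=T_-$ to choose $J\ge j$ with $JE_J[1/T_-]\le2\mu$. Put $K=J+j$. Moments are log-convex, so $KE_K[1/T_-]\le4\mu$. Take
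$$\pi=(c,\langle j\rangle,a,\langle J\rangle,P),\qquad\pi'=(c,a,\langle K\rangle,P).$$
Their likelihood ratio is a constant times $E_J[T_-^j]\cdot I'/I$, where
$$I=E_J\big[(T_a-T_c)_+^j(1-T_a/T_-)_+^J\big],\qquad I'=E_K\big[1\{T_c<T_a\}(1-T_a/T_-)_+^K\big].$$

As $k\to\infty$ we have $\mu\to0$, so (a) gives $I\to E(T_a-T_c)_+^j$ and $I'\to\Pr(T_c<T_a)$. These functions of $(\theta_a,\theta_c)$ are log-concave, so their logarithmic gradients converge. By (5), $\delta_c\to d$.

By FKG, each of $E_J[T_-^j]$, $I$ and $I'$ is nonincreasing in $s$ and in $w$. Translating all parameters by $t$ multiplies them by $e^{-jt}$, $e^{-jt}$ and $1$. Hence $|\partial_s|+|\partial_w|$, applied to their logarithms, gives $j$, $o(1)$ and $o(1)$. The group totals $\delta_P$ and $\delta_W$ are therefore bounded. Since $\delta$ sums to zero,
$$v\cdot\delta=-\delta_c-(1-v_P)\delta_P-(1-v_W)\delta_W\longrightarrow-d<0 .$$
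Fix a large $k$ and then a large $M$. Lemma 2 gives a reversal. ∎

This completes the proof of Theorem 4.

### 5.5 Scope of the Tail Condition

The condition in Theorem 4 is not sufficient. Keep the normal density on a long interval and continue it log-concavely, with an exponential right tail and a left tail satisfying (2). As the interval grows, the ranking probabilities converge to those of the normal model, so a fixed reversal from Theorem 2 persists. A full characterization must therefore involve the shape of the density as well as its tails, as Condition 2 does. We leave this open, along with the question of whether the normal model has a reversal with three alternatives.

## References

[1] H. Azari Soufiani, D. C. Parkes and L. Xia. Random utility theory for social choice. *NIPS*, 2012. arXiv:1211.2476.

[2] H. Azari Soufiani, D. C. Parkes and L. Xia. A statistical decision-theoretic framework for social choice. *NIPS*, 2014.

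[3] G. Bareilles, J. Fageot, L.-N. Hoang, P. Blanchard, W. Bouaziz, S. Rouault and E.-M. El-Mhamdi. On monotonicity in AI alignment. arXiv:2506.08998, 2025.

[4] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik* 12, 1974.

[5] S. Dubuc. Critères de convexité et inégalités intégrales. *Annales de l'Institut Fourier* 27, 1977.

[6] J. Fageot, S. Farhadkhani, L.-N. Hoang and O. Villemaud. Generalized Bradley–Terry models for score estimation from paired comparisons. *AAAI*, 2024.

[7] T. S. Ferguson. Location and scale parameters in exponential families of distributions. *Annals of Mathematical Statistics* 33, 1962.

[8] P. C. Fishburn. Monotonicity paradoxes in the theory of elections. *Discrete Applied Mathematics* 4, 1982.

[9] L. R. Ford, Jr. Solution of a ranking problem from binary comparisons. *American Mathematical Monthly* 64, 1957.

[10] J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

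[11] W. H. Holliday, A. Lesnikowski and R.-R. Maura-Rivero. An axiomatic analysis of DPO and NLHF as reference-dependent probabilistic voting rules. arXiv:2611.39371, 2026.

[12] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis* 10, 1980.

[13] R. Noothigattu, D. Peters and A. D. Procaccia. Axioms for learning from pairwise comparisons. *NeurIPS*, 2020.

[14] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] H. Stern. Models for distributions on permutations. *Journal of the American Statistical Association* 85, 1990.

[17] L. L. Thurstone. A law of comparative judgment. *Psychological Review* 34, 1927.

[18] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.

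[19] L. Xia. Bayesian estimators as voting rules. *UAI*, 2016.

[20] J. I. Yellott, Jr. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology* 15, 1977.
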